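\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Which cooperative games arise\\ in distribution chains?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the games that arise in the retailers-supplier model of
Guardiola, Meca and Timmer, in which revenues need not be concave and no
retailer sells below the wholesale price. Up to limits, they are the games in
which values with the supplier are additive over retailers and all coalitions
can be paid, monotonically, from one increasing sequence of nonnegative payoff
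vectors. Strict inequalities and a condition on ties make the description
exact. With $n$ retailers and $n$ independent products one obtains, up to
limits, every nonnegative game that has this additivity and a population
monotonic allocation scheme; for $n\geq 6$ fewer products do not suffice.
Finally, the core equals the bargaining set in every chain with one or two
independent products, but not always with three.
\end{abstract}

\section{Introduction}

Joint purchasing is a standard application of cooperative game theory. The
usual analysis starts from a supply chain, derives a game, and shows that its
core is nonempty. The reverse problem is to decide which games can be obtained
in this way. Its solution tells us what the model implies about coalitional
profits, and it allows one to study solutions on the class without reference
to price functions.

We solve this problem for the RS-games of Guardiola, Meca and Timmer
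\cite{GMT07}. In their model, noncompeting retailers buy one product from a
supplier who offers a quantity discount. A group of retailers may pool its
orders, and a group that includes the supplier obtains the product at cost.
They prove that the game is balanced, as are its subgames that contain the
supplier. Variants with several suppliers and with a farmer are studied in
\cite{GMP23} and \cite{BGM23}. To our knowledge, the extent of the class has
not been investigated.

The answer is stated in terms of ladders. A ladder is an increasing sequence
of nonnegative payoff vectors, called steps, together with a placement of the
coalitions on the steps. Each coalition can afford exactly the payoffs of its
members on its step, and enlarging a coalition never moves it down. We show
that the limits of RS-games are precisely the games with a ladder in which
values with the supplier are additive over retailers. We also identify the
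RS-games themselves. For them the steps must increase strictly, and ties
between nested coalitions must be explained by a weighted threshold.

Two applications concern chains that handle several independent products.
First, with $n$ retailers, $n$ products generate up to limits all nonnegative
games that have the above additivity and a population monotonic allocation
scheme (PMAS). This number is best possible for every $n\geq 6$. Second, with
one or two products every imputation outside the core meets an objection that
cannot be countered. With three products this may fail.

Our question is in the tradition of \cite{SS69} and \cite{KZ82}, where market
games and flow games are identified with totally balanced games, and of
\cite{GMP08}, which relates production-inventory games to games with a PMAS
\cite{Sp90}. To pass from a chain to a ladder we replace the discount by an
equivalent constant price. This idea is Mas-Colell's constant returns
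equivalent allocation \cite{MC80}; see also Moulin \cite{Mo87}, and Chen
\cite{Ch09}, who proves nonemptiness of the core for retailers facing a
quantity discount. The main new part of our characterization is the converse,
together with the condition on ties. Ladders have the common ranking property
of \cite{FS88}, and ladders on a ray through the origin give the average
monotonic games of Izquierdo and Rafels \cite{IR01}. They show that core and
bargaining sets coincide for these games, and Izquierdo \cite{Iz03} does so for
games with a so-called regular PMAS. The latter result, which we know only
from its abstract, may well cover a single ladder, and we claim no priority for
that case. Our contribution to this topic concerns sums of two and of three
ladder games.

Section \ref{SecPre} collects definitions, and section \ref{SecLad} introduces
ladders. The characterization is proved in section \ref{SecChar}. Chains with
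several products are the subject of section \ref{SecProd}, and their bargaining
sets that of section \ref{SecBarg}. Section \ref{SecConcl} lists open
questions.

\section{Preliminaries}\label{SecPre}

A game on a finite set $M$ is a real function $v$ on the subsets of $M$ with
$v(\emptyset)=0$. Coalitions are nonempty subsets, and $s=|S|$. For vectors we
write $x(S)=\sum_{i\in S}x_i$, and $x\ll y$ if $x_i<y_i$ for all $i$. The
all-ones vector is $\mathbf 1$. An imputation is a vector $x$ with $x(M)=v(M)$
and $x_i\geq v(\{i\})$ for all $i$. It is in the core if $x(S)\geq v(S)$ for
all $S$.

A PMAS \cite{Sp90} assigns to each coalition $S$ a vector
$x^S\in\mathbb R^S$ such that $x^S(S)=v(S)$, and $x_i^S\leq x_i^T$ whenever
$i\in S\subseteq T$. A game with a PMAS is superadditive, all its subgames have
nonempty cores, and
\begin{equation}\label{marg}
v(\{i\})\leq x_i^S\leq v(S)-v(S\setminus\{i\})\qquad (i\in S).
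\end{equation}
The sum of such schemes for several games is a PMAS of the sum of the games.

We now recall the model of \cite{GMT07}. The retailers form the set
$N=\{1,\dots,n\}$, the supplier is player $0$, and $S_0=S\cup\{0\}$. An
RS-situation consists of a unit cost $c$, a wholesale price function
$w:\mathbb R_+\to(c,\infty)$, and retail price functions
$p_i:\mathbb R_+\to\mathbb R$. The functions are continuous and decreasing,
where, as in the examples of \cite{GMT07}, constant pieces are allowed.
Moreover $p_i(0)>w(0)$, and $p_i(\bar q_i)=c$ for some $\bar q_i>0$. An order
$q\in\mathbb R_+^S$ is feasible for $S\subseteq N$ if $p_i(q_i)\geq w(q(S))$
for all $i\in S$. The RS-game on $N_0$ is given by
\[
v(S)=\max_{q\text{ feasible}}\sum_{i\in S}\bigl(p_i(q_i)-w(q(S))\bigr)q_i,
\qquad
v(S_0)=\sum_{i\in S}\max_{q_i\geq 0}\,(p_i(q_i)-c)q_i .
\]

For any game $v$ on $N_0$ define $m\in\mathbb R^N$ by $m_i=v(\{0,i\})$. We
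call $v$ \emph{supplier-additive} if $v(S_0)=m(S)$ for all $S\subseteq N$,
including $S=\emptyset$. RS-games have this property.

\section{Ladder games}\label{SecLad}

In this section we introduce the structure that will replace the price
functions.

\begin{definition}
A ladder for a game $v$ on $M$ consists of vectors
$0\leq y^1\leq\dots\leq y^K$ in $\mathbb R^M$ and a step
$\ell(S)\in\{1,\dots,K\}$ for each coalition $S$, such that
\[
v(S)=y^{\ell(S)}(S),\qquad \ell(S)\leq\ell(T)\text{ whenever }S\subseteq T.
\]
A game that has a ladder is a ladder game.
\end{definition}

A ladder yields the PMAS $x_i^S=y_i^{\ell(S)}$. Because the steps are ordered,
this scheme has the following property.

\begin{description}
\item[(CR)] Common ranking. There are no coalitions $S,T$ and players
$i,j\in S\cap T$ with $x_i^S>x_i^T$ and $x_j^S<x_j^T$.
\end{description}

\begin{example}\label{ExPairs}
On $\{1,2,3,4\}$ let $v(S)$ be $s$ plus the number of the pairs $\{1,2\}$,
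$\{3,4\}$ contained in $S$. This game is convex and has a PMAS. In any PMAS one
member of each pair receives more than $1$ in that pair, say players $1$ and
$3$. For $S=\{1,2,3\}$ and $T=\{1,3,4\}$, (\ref{marg}) gives
$x_1^S>1\geq x_1^T$ and $x_3^T>1\geq x_3^S$. Hence $v$ has no ladder.
\end{example}

\begin{lemma}\label{LemCones}
Any ladder can be replaced by one with exactly one coalition on each step,
without changing the vector assigned to any coalition. The ladder games on $M$
form a finite union of polyhedral cones.
\end{lemma}

\begin{proof}
List the coalitions by increasing step and, within a step, by increasing size.
Give each coalition its own copy of its vector. This proves the first claim.
There are finitely many lists compatible with inclusion. For each of them, the
resulting games are a linear image of the polyhedral cone
$\{0\leq y^1\leq\dots\leq y^K\}$.
\end{proof}

The exact characterization needs two refinements. We call a coalition $S$
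\emph{tied} if some proper superset of $S$ is on the same step.

\begin{definition}
A ladder is strict if $0\ll y^1\ll\dots\ll y^K$. It is separable if for each
step $k$ there is a vector $a\gg0$ such that $a(R)<a(S)$ whenever $S$ is tied
and $\ell(R)<k=\ell(S)$.
\end{definition}

A ladder without tied coalitions is automatically separable.

\section{A characterization of RS-games}\label{SecChar}

Our main result is the following.

\begin{theorem}\label{ThMain}
A game $v$ on $N_0$ is an RS-game if and only if it is supplier-additive and
its subgame on $N$ has a strict separable ladder with $y^K\ll m$.
\end{theorem}

We prove the two directions as separate lemmas. The first uses the equivalent
constant price of \cite{MC80}.

\begin{lemma}\label{LemNec}
If $v$ is an RS-game, then its subgame on $N$ has a strict separable ladder
with $y^K\ll m$.
\end{lemma}

\begin{proof}
For $t\in[c,w(0)]$ let $\pi_i(t)=\max_{q\geq0}(p_i(q)-t)q$ and
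$\pi_S(t)=\sum_{i\in S}\pi_i(t)$. Since $p_i(0)>w(0)$, we have $\pi_i(t)>0$.
The maximizers, which we call best orders at $t$, form a compact subset of
$(0,\bar q_i]$ and satisfy $p_i(q)>t$. Thus $\pi_i$ is continuous and strictly
decreasing, and $\pi_i(c)=m_i$.

Let $q$ be optimal for a coalition $S\subseteq N$, and put $\omega=w(q(S))$.
Best orders at $w(0)$ are feasible for $S$, so
$\pi_S(w(0))\leq v(S)\leq\pi_S(\omega)$. Hence there is a unique $t_S$ with
$\pi_S(t_S)=v(S)$, and $c<\omega\leq t_S\leq w(0)$.

Suppose $S\subsetneq T\subseteq N$. Extend $q$ by best orders at $\omega$ for
the members of $T\setminus S$. The wholesale price does not rise, so the
extension is feasible and
\[
v(T)\geq v(S)+\pi_{T\setminus S}(\omega)\geq\pi_T(t_S).
\]
Therefore $t_T\leq t_S$, and equality forces $\omega=t_S$.

Let $t^1>\dots>t^K$ be the distinct values of $t_S$. Put $y_i^k=\pi_i(t^k)$,
and $\ell(S)=k$ if $t_S=t^k$. This is a strict ladder, and $y^K\ll m$ because
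$t^K>c$.

To prove separability, fix $k$ and let $a_i$ be the largest best order of $i$
at $t^k$. Let $S$ be tied on step $k$, with optimal order $q$. We have seen
that $w(q(S))=t^k$. Since $v(S)=\pi_S(t^k)$, each $q_i$ is a best order at
$t^k$. So $q(S)\leq a(S)$ and $w(a(S))\leq t^k$. If $a(R)\geq a(S)$, then
$(a_i)_{i\in R}$ is feasible for $R$ and earns at least $\pi_R(t^k)$, whence
$\ell(R)\geq k$.
\end{proof}

For the converse we build a discount schedule whose tiers lie at very
different scales. On each scale the market sizes can be chosen afresh, and
they determine which coalitions reach that tier.

\begin{lemma}\label{LemSuf}
Let $v$ be supplier-additive, and let its subgame on $N$ have a strict
separable ladder with $y^K\ll m$. Then $v$ is an RS-game.
\end{lemma}

\begin{proof}
Adding one constant to $c$, $w$ and all $p_i$ does not change an RS-game, so
we work with $c=0$. Put $y^0=y^1/2$ and $y^{K+1}=m$, and choose $\delta>0$ with
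$y^k+\delta\mathbf 1\leq y^{k+1}$ for $0\leq k\leq K$.

\emph{The tiers.} Tier $j$ will be a pair $(z^j,\alpha^j)$ of positive vectors
in $\mathbb R^N$. A set $T\subseteq N$ \emph{qualifies} for it if
$\alpha^j(T)\geq1$. Tier $1$ is $(y^0,\mathbf 1)$. For $k=1,\dots,K$ in turn,
we append the following tiers of step $k$, all with $z^j=y^k$.
\begin{itemize}
\item If step $k$ has tied coalitions, first append a \emph{shared} tier. Its
weight vector is the separating vector $a$ of step $k$, divided by the least
value of $a(S)$ over these tied coalitions. All of them qualify, and no
coalition on a lower step does.
\item Then append a \emph{private} tier for each coalition $S$ on step $k$
that is not tied. Its weights are $1/s$ on $S$ and $1/n^2$ elsewhere. Exactly
the supersets of $S$ qualify, since $1-1/s+(n-s)/n^2<1$.
\end{itemize}
Let $J$ be the number of tiers, and put
$(z^{J+1},\alpha^{J+1})=(m,\mathbf 1)$. Every coalition $T$ qualifies for some
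tier of step $\ell(T)$, and for no tier of a higher step. Choose
$\theta\in(0,1)$ larger than all numbers $\alpha^j(T)$ that are smaller
than $1$.

\emph{The price functions.} For a large number $L$, let $w_j=L^{-2j-1}$ for
$j\leq J$, and $w_{J+1}=0$. For $j\leq J+1$ let
\[
b_{ij}=\alpha_i^jL^{2j},\qquad p_{ij}=w_j+z_i^j/b_{ij},
\]
and put $p_{i,J+2}=0$. As $L$ grows, $p_{ij}$ is of exact order $L^{-2j}$ for
$j\leq J+1$, and $w_jb_{ij}\leq\alpha_i^j/L$. So we can fix $L$ such that, for
all $i$,
\begin{itemize}
\item[(a)] $\theta L^2>1$, $b_{i1}>2$, and $b_{ij}+1<b_{i,j+1}$ for $j\leq J$;
\item[(b)] $p_{ij}>w_j>p_{i,j+1}$ and $p_{i,j+1}\leq p_{ij}/2$ for $j\leq J$;
\item[(c)] $w_jb_{ij}\leq\delta$ for $j\leq J$;
\item[(d)] $\alpha^j(T)L^{2j}+n+\sum_{h\in N}(b_{h,j-1}+1)\leq\theta L^{2j}$
whenever $2\leq j\leq J$ and $\alpha^j(T)<1$.
\end{itemize}
With the convention $b_{i0}=-1$, let $p_i$ equal $p_{ij}$ on
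$[b_{i,j-1}+1,b_{ij}]$ for $j\leq J+1$, and $0$ from $b_{i,J+1}+1$ on. Let $w$
equal $w_1$ on $[0,\theta L^4]$, $w_j$ on $[L^{2j},\theta L^{2j+2}]$ for
$1<j<J$, and $w_J$ from $L^{2J}$ on. Fill all gaps by linear interpolation. By
(a) and (b) this is an RS-situation. Denote its game by $\tilde v$.

The revenue $p_i(q)q$ increases on $[b_{i,j-1}+1,b_{ij}]$. On the following gap
its derivative is at most $p_{ij}(1-b_{ij}/2)<0$. Consequently, for
$j\leq J+1$,
\begin{equation}\label{large}
(p_i(q)-w_j)q\leq z_i^j\qquad\text{if }b_{i,j-1}+1\leq q\leq b_{ij}+1,
\end{equation}
with equality at $q=b_{ij}$. For $2\leq j\leq J+1$ we also obtain, using (c),
\begin{equation}\label{small}
p_i(q)q\leq\max_{h<j}p_{ih}b_{ih}\leq z_i^{j-1}+\delta
\qquad\text{if }q\leq b_{i,j-1}+1.
\end{equation}
For $j=J+1$ these bounds give $\max_q p_i(q)q=m_i$. Hence $\tilde v$ and $v$
agree on coalitions that contain the supplier.

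\emph{Lower bound.} Let $T\subseteq N$ be a coalition, and let $j$ be a tier
of step $\ell(T)$ for which it qualifies. The order $(b_{ij})_{i\in T}$ has
size at least $L^{2j}$, so its wholesale price is at most $w_j$. It is
feasible by (b), and it earns at least $z^j(T)=v(T)$. Thus
$\tilde v(T)\geq v(T)$.

\emph{Upper bound.} Let $q$ be feasible for $T$. We show that each $i\in T$
earns at most $y_i^{\ell(T)}$. Let $j$ be the largest index in
$\{2,\dots,J\}$ with $q(T)>\theta L^{2j}$, or $j=1$ if there is none. Then
$w(q(T))\geq w_j$. Feasibility and (b) imply $q_i\leq b_{ij}+1$ for all
$i\in T$. If $j=1$, the claim follows from (\ref{large}).

Otherwise tier $j$ belongs to some step $k$. Put
\[
T'=\{i\in T\mid q_i>b_{i,j-1}+1\}.
\]
This set qualifies for tier $j$, for if it did not, (d) would give
$q(T)\leq\theta L^{2j}$. Hence $\ell(T)\geq k$, and (\ref{large}) proves the
claim for $i\in T'$. By (\ref{small}), a retailer $i\in T\setminus T'$ earns at
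most $z_i^{j-1}+\delta$. If tier $j$ is shared, then it is the first tier of
step $k$, so $z_i^{j-1}+\delta\leq y_i^k\leq y_i^{\ell(T)}$. If it is the
private tier of $S$, then $S\subseteq T'\subsetneq T$. As $S$ is not tied,
$\ell(T)>k$, and so $z_i^{j-1}+\delta\leq y_i^k+\delta\leq y_i^{\ell(T)}$. We
conclude that $\tilde v=v$.
\end{proof}

This proves theorem \ref{ThMain}. The function $w$ constructed above is
piecewise linear and eventually constant. After a sufficiently large constant
is added to $c$ and to all prices, the total bill $w(q)q$ is therefore
increasing. So the requirement that larger orders cost more, which is imposed
on $w$ in \cite{GMP23}, does not shrink the class of RS-games.

Passing to limits removes both refinements of the ladder.

\begin{corollary}\label{CorClosure}
The closure of the class of RS-games is the class of supplier-additive ladder
games on $N_0$. In particular, every RS-game has a PMAS and is totally
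balanced.
\end{corollary}

\begin{proof}
Given an RS-game, extend the vectors of lemma \ref{LemNec} by a zero for the
supplier, and place all coalitions containing him on a new top step $(0,m)$.
This is a ladder on $N_0$. By lemma \ref{LemCones}, the supplier-additive
ladder games form a closed set.

Conversely, let $v$ be such a game. By (\ref{marg}),
$y_i^{\ell(N)}\leq y_i^{\ell(N_0)}\leq m_i$ for $i\in N$. Restrict the ladder
to $N$, and arrange that each of its $2^n-1$ steps carries one coalition.
Replace $y^k$ by $y^k+k\varepsilon\mathbf 1$ and $m$ by
$m+2^n\varepsilon\mathbf 1$, where $\varepsilon>0$. The new ladder is strict
and has no tied coalitions. By theorem \ref{ThMain} these data define an
RS-game, which tends to $v$ as $\varepsilon\to0$.
\end{proof}

The next example shows that separability cannot be omitted from theorem
\ref{ThMain}.

\begin{example}
Let $v$ be supplier-additive with $n=4$ and $m=3\cdot\mathbf 1$. For
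$S\subseteq N$ let $v(S)=2s$ if $S$ contains $\{1,2\}$ or $\{3,4\}$, and
$v(S)=s$ otherwise. The vectors $\mathbf 1$ and $2\cdot\mathbf 1$ form a strict
ladder on $N$. In any strict ladder, (\ref{marg}) forces
$y^{\ell(N)}=2\cdot\mathbf 1$. So $\{1,2\}$ and $\{3,4\}$ are tied on the step
of $N$, while $\{1,3\}$ and $\{2,4\}$ lie lower. Separability would require
$a_3<a_2$ and $a_2<a_3$. Hence $v$ is not an RS-game.
\end{example}

\section{Chains with several products}\label{SecProd}

Suppose that the same companies trade $r$ independent products, each with its
own cost and price functions. The resulting game is a sum of $r$ RS-games, and
we call it an \emph{$r$-product RS-game}. Let $\mathcal L_r$ be the set of sums
of $r$ supplier-additive ladder games on $N_0$. By lemma \ref{LemCones} it is a
finite union of polyhedral cones. By corollary \ref{CorClosure} it is therefore
the closure of the class of $r$-product RS-games. Since the zero game has a
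ladder, $\mathcal L_r\subseteq\mathcal L_{r+1}$.

Let $\mathcal P$ be the set of nonnegative supplier-additive games on $N_0$
that have a PMAS. Clearly $\mathcal L_r\subseteq\mathcal P$ for all $r$. We now
ask how many products are needed to fill $\mathcal P$. Part (i) below adapts
Sprumont's decomposition into games with a veto player \cite{Sp90}.

\begin{theorem}\label{ThProd}
Let $n$ be the number of retailers. Then
\begin{itemize}
\item[(i)] $\mathcal L_n=\mathcal P$;
\item[(ii)] $\mathcal L_1=\mathcal P$ if $n\leq3$;
\item[(iii)] $\mathcal L_{n-1}\neq\mathcal P$ if $n\geq6$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x$ be a PMAS of $v\in\mathcal P$. By (\ref{marg}),
$0\leq x_k^S\leq x_k^{N_0}\leq m_k$ for $k\in S\subseteq N$. For such $k$ and
$S$ put $u_k(S)=x_k^S$ and $u_k(S_0)=m_k$, and let $u_k$ vanish on coalitions
without $k$. Then $v=\sum_{k\in N}u_k$, and each $u_k$ is monotone and
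supplier-additive. Assigning to $T$ the $k$-th unit vector multiplied by
$u_k(T)$ gives a ladder for $u_k$.

(ii) With $v$ and $x$ as above, put $g=(v(\{i\}))_{i\in N}$. Then
$0\leq g\leq x^N\leq m$ and $g(S)\leq v(S)\leq x^N(S)$ for $S\subseteq N$.
Assign $g$ to the singletons and $x^N$ to $N$. If $n=3$, assign to each pair
$S$ a point $y$ of the segment from $g$ to $x^N$ with $y(S)=v(S)$. Assign $m$
to the coalitions with the supplier, who receives zero throughout. These
vectors form a ladder.

(iii) Choose three-element subsets of $N$, called lines, such that two lines
share at most one retailer and each retailer lies on at least two lines. For
$n=6$ take $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4,6\}$, $\{3,5,6\}$. For $n\geq7$
take the sets $\{i,i+1,i+3\}$ modulo $n$, which work because the differences
$\pm1,\pm2,\pm3$ are distinct.

Call $i\in S$ active in $S\subseteq N$ if every line through $i$ contains
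another member of $S$. Let $v(S)$ be the number of active members, and
$v(S_0)=s$. Pay $1$ to each active member of $S$, pay $1$ to each retailer in
$S_0$, and pay nothing otherwise. This is a PMAS, so $v\in\mathcal P$.

Now let $x$ be any PMAS of $v$. Since $v(N)=n$ and $v(N\setminus\{i\})=n-1$,
(\ref{marg}) gives $x^N=\mathbf 1$. Let $D$ be a line, $j\in D$, and
$T=(N\setminus D)\cup\{j\}$. All members of $N\setminus D$ are active in
$N\setminus D$, and $j$ is not active in $T$. So $v(N\setminus D)=v(T)=n-3$.
As no payoff in a subset of $N$ exceeds $1$, each member of $N\setminus D$
receives $1$ in $N\setminus D$, and hence in $T$. Therefore
\begin{equation}\label{line}
x_j^T=0=x_j^{\{j\}},\qquad x_i^T=1=x_i^N\quad\text{for }i\in N\setminus D.
\end{equation}

Suppose that $v$ is a sum of $r$ ladder games, and let $x$ be the sum of their
schemes. Each of these schemes is monotone, so by (\ref{line}) each pays $j$
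the same in $T$ as in $\{j\}$, and pays $i\in N\setminus D$ the same in $T$ as
in $N$. Say that a retailer gains in a scheme if it pays him more in $N$ than
alone. Every retailer gains in at least one of the $r$ schemes.

Assume that two retailers $i\neq j$ gain in the same scheme. Choose a line $D$
through $j$ that avoids $i$, and form $T$ as above. Form $T'$ in the same way
with $i$ and $j$ interchanged. Both coalitions contain $i$ and $j$. The scheme
pays $i$ more in $T$ than in $T'$, and $j$ more in $T'$ than in $T$. This
contradicts (CR). Hence $r\geq n$.
\end{proof}

Thus, for $n\geq6$, some $n$-product RS-games cannot even be approximated by
chains with fewer products.

\section{The bargaining sets of RS-games}\label{SecBarg}

The core rejects an imputation as soon as some coalition can improve on it.
Bargaining sets reject it only if the improvement cannot be answered. In this
section we determine for how many products the two criteria always agree.

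Fix an imputation $x$ of a game $v$ on $M$, and let $e(S)=v(S)-x(S)$ be the
excess of $S$. An \emph{objection} is a pair $(S,z)$ in which
$z\in\mathbb R_+^M$ vanishes outside $S$ and $z(S)=e(S)>0$. The imputation
belongs to the Mas-Colell bargaining set \cite{MC89} if for every objection
some $T$ has $e(T)>z(T)$. An objection is one \emph{of $i$ against $j$} if
$i\in S$, $j\notin S$ and $z$ is positive on $S$. The imputation belongs to the
classical bargaining set \cite{DM63} if for every such objection some $T$ with
$j\in T$ and $i\notin T$ has $e(T)\geq z(T)$. Both sets contain the core.

The sum of two ladder games need not have a ladder, as example \ref{ExPairs}
illustrates. It does retain the following regrouping property.

\begin{lemma}\label{LemRegroup}
Let $v$ be the sum of two ladder games on $M$, and let $d$ be a positive
integer. Let $T_1,\dots,T_H$ be coalitions, not necessarily distinct, such that
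each player lies in at most $d$ of them. Then there are sets
$U_1,\dots,U_d\subseteq M$, in which each player occurs as often as in the
$T_h$, such that $\sum_g v(U_g)\geq\sum_h v(T_h)$.
\end{lemma}

\begin{proof}
If $H\leq d$, add empty sets. Otherwise write $v=u+u'$. Let $I$ index $d$
coalitions of the list that are highest on the ladder of $u$, and define $I'$
likewise for $u'$. Since $|I\setminus I'|=|I'\setminus I|$, we can label
$I\cup I'$ with $1,\dots,d$ so that each label occurs once in $I$ and once in
$I'$. Start with $U_g$ equal to the union of the coalitions labelled $g$. No
player occurs in these sets more often than in the $T_h$. Add each player to
further sets until the two counts agree, which is possible because his count is
at most $d$.

Let $y$ be the vector of the lowest step occupied by $I$ on the ladder of $u$.
If $h\notin I$, then $u(T_h)-y(T_h)\leq0$. If $h\in I$ has label $g$, then
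$T_h\subseteq U_g$ and $y\leq y^{\ell(T_h)}\leq y^{\ell(U_g)}$, so
\[
u(T_h)-y(T_h)\leq u(U_g)-y(U_g).
\]
When we sum over $h$, the terms in $y$ cancel and leave
$\sum_h u(T_h)\leq\sum_g u(U_g)$. The same argument applies to $u'$, with $I'$
and the same sets $U_g$.
\end{proof}

The last part of the next proof follows Solymosi's maximal excess argument
\cite{So99}.

\begin{theorem}\label{ThTwo}
If $v$ is the sum of two ladder games, then both bargaining sets equal the
core. In particular, this holds for RS-games, for two-product RS-games, and for
all their subgames.
\end{theorem}

\begin{proof}
Let $x$ be an imputation outside the core, and let $e^*>0$ be the largest
excess. Consider the linear program
\[
\max\ \sum_T\lambda_Te(T)\qquad\text{s.t.}\quad\lambda\geq0,\quad
\sum_{T\ni i}\lambda_T\leq1\quad(i\in M),
\]
where $T$ ranges over the coalitions. Its feasible set is a rational polytope,
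so it has a rational optimal solution, say with common denominator $d$. Apply
lemma \ref{LemRegroup} to a list with $d\lambda_T$ copies of each $T$. Since
the counts of the players are preserved,
\[
d\sum_T\lambda_Te(T)\leq\sum_g e(U_g)\leq de^*.
\]
By duality there is a vector $z\geq0$ with $z(M)\leq e^*$ and $z(T)\geq e(T)$
for all $T$.

Let $S$ be maximal under inclusion among the coalitions with excess $e^*$. Then
$z(S)=e^*$ and $z$ vanishes outside $S$. The objection $(S,z)$ shows that $x$
is not in the Mas-Colell bargaining set.

Since $e(M)=0$, there is a player $j\notin S$. Choose $i$ with $z_i>0$, and
obtain $z'$ by moving a small positive amount from $i$ to each other member of
$S$. Then $(S,z')$ is an objection of $i$ against $j$. Let $j\in T$ and
$i\notin T$. If $T$ meets $S$, then $z'(T)>z(T)\geq e(T)$. If not, then
superadditivity and the choice of $S$ give
$e(T)\leq e(S\cup T)-e(S)<0=z'(T)$. So $x$ is not in the classical bargaining
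set either.

The last claim follows from corollary \ref{CorClosure}, because the zero game
has a ladder and ladders restrict to subgames.
\end{proof}

The bound of two products is sharp. Thanks to corollary \ref{CorClosure}, we
can show this without writing down any price function.

\begin{theorem}\label{ThThree}
There is a three-product RS-game with an imputation that belongs to both
bargaining sets but not to the core.
\end{theorem}

\begin{proof}
Let $N$ consist of disjoint groups $A_1,A_2,A_3$ of size $11$ and
$B_1,B_2,B_3$ of size $12$. Write $A=\bigcup_kA_k$ and $B=\bigcup_kB_k$, and
fix $C\subset B$ with $|C|=23$. For $k=1,2,3$ and $S\subseteq N$ define
\[
u_k(S)=\begin{cases}
|S\cap A_k|,&\text{if }|S\cap B_h|\geq11\text{ for some }h\neq k,\\
0,&\text{otherwise},
\end{cases}
\]
and $u_k(S_0)=|S\cap A_k|+\frac13|S\cap C|$. Each $u_k$ is supplier-additive.
It has a ladder with steps $0$, $\chi_{A_k}$ and $\chi_{A_k}+\frac13\chi_C$,
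where $\chi$ denotes an indicator vector. Let $v=u_1+u_2+u_3$, so that
$v(N_0)=56$. Let $x$ pay $20$ to the supplier, $1$ to each member of $B$, and
$0$ to each member of $A$.

The excess of $S\subseteq N$ is at most $0$, $22-11$ or $33-22$, according as
none, one or several of the groups $B_h$ have at least $11$ members in $S$. So
$e(S)\leq11$. Further,
\[
e(S_0)=|S\cap A|-|S\cap(B\setminus C)|-20\leq13,
\]
with equality for $S=A$. Hence the imputation $x$ is not in the core.

Consider first an objection of a retailer $i$ against the supplier. It
distributes at most $11$. It is countered by $\{0\}\cup(A\setminus\{i\})$,
whose excess is at least $12$.

Next, consider an objection $(S,z)$ of any player $i$ against a retailer $j$.
For $h=1,2,3$, take $A\setminus A_h$ together with $11$ members of
$B_h\setminus\{i\}$. This coalition has excess $11$. Remove $i$ if present and
add $j$ if absent, and call the result $T_h$. Then $e(T_h)\geq9$. Every player
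other than $j$ lies in at most two of the $T_h$, and $z_j=0$. Thus
\[
\sum_h z(T_h)\leq2\cdot13<3\cdot9\leq\sum_h e(T_h),
\]
and some $T_h$ counters the objection. For an objection in the sense of
Mas-Colell the same computation applies, without removing or adding anyone. So
$x$ lies in both bargaining sets.

These conclusions persist if every excess changes by less than $1/5$. By
corollary \ref{CorClosure} we may replace each $u_k$ by an arbitrarily close
RS-game. Let $v'$ be their sum. Pay each retailer $x_i+v'(\{i\})$, and pay the
supplier the remainder, which is close to $20$. This is an imputation of $v'$.
It is close to $x$ because $v(\{i\})=0$, and so it has the required properties.
\end{proof}

\section{Concluding remarks}\label{SecConcl}

We have described the games of the distribution chain model of \cite{GMT07}
without reference to prices or quantities. Up to limits, and apart from the
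additivity of values with the supplier, the model says exactly that all
coalitions can be paid from one ladder. With $n$ products only nonnegativity
and population monotonicity remain of this structure. The equality of core and
bargaining sets survives a second product but not a third.

Several questions are left open: (1) which games arise when revenues are
concave, or when a retailer may sell below the wholesale price, since the
construction in lemma \ref{LemSuf} covers neither case; (2) how many products
are needed in theorem \ref{ThProd} for four and for five retailers; (3) how
hard it is to decide whether a given game has a ladder.

\begin{thebibliography}{99}

\bibitem{BGM23} A.\ Bekolli, L.A.\ Guardiola and A.\ Meca, Profit Allocation in
Agricultural Supply Chains: Exploring the Nexus of Cooperation and
Compensation, arXiv:2307.11065 (2023).

\bibitem{Ch09} X.\ Chen, Inventory Centralization Games with Price-Dependent
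Demand and Quantity Discount, Operations Research 57(6), 1394--1406 (2009).

\bibitem{DM63} M.\ Davis and M.\ Maschler, Existence of Stable Payoff
Configurations for Cooperative Games, Bulletin of the American Mathematical
Society 69, 106--108 (1963).

\bibitem{FS88} J.\ Farrell and S.\ Scotchmer, Partnerships, Quarterly Journal
of Economics 103, 279--297 (1988).

\bibitem{GMP08} L.A.\ Guardiola, A.\ Meca and J.\ Puerto, Production-Inventory
Games and PMAS-Games: Characterizations of the Owen Point, Mathematical Social
Sciences 56, 96--108 (2008).

\bibitem{GMP23} L.A.\ Guardiola, A.\ Meca and J.\ Puerto, Allocating the
Surplus Induced by Cooperation in Distribution Chains with Multiple Suppliers
and Retailers, arXiv:2303.00868 (2023).

\bibitem{GMT07} L.A.\ Guardiola, A.\ Meca and J.\ Timmer, Cooperation and
Profit Allocation in Distribution Chains, Decision Support Systems 44, 17--27
(2007); posted on arXiv in February 2024.

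\bibitem{Iz03} J.M.\ Izquierdo, Regular Population Monotonic Allocation Schemes
and the Core, working paper, Universitat de Barcelona (2003).

\bibitem{IR01} J.M.\ Izquierdo and C.\ Rafels, Average Monotonic Cooperative
Games, Games and Economic Behavior 36, 174--192 (2001).

\bibitem{KZ82} E.\ Kalai and E.\ Zemel, Totally Balanced Games and Games of
Flow, Mathematics of Operations Research 7, 476--478 (1982).

\bibitem{MC80} A.\ Mas-Colell, Remarks on the Game-Theoretic Analysis of a
Simple Distribution of Surplus Problem, International Journal of Game Theory 9,
125--140 (1980).

\bibitem{MC89} A.\ Mas-Colell, An Equivalence Theorem for a Bargaining Set,
Journal of Mathematical Economics 18, 129--139 (1989).

\bibitem{Mo87} H.\ Moulin, A Core Selection for Regulating a Single-Output
Monopoly, RAND Journal of Economics 18, 397--407 (1987).

\bibitem{SS69} L.S.\ Shapley and M.\ Shubik, On Market Games, Journal of
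Economic Theory 1, 9--25 (1969).

\bibitem{So99} T.\ Solymosi, On the Bargaining Set, Kernel and Core of
Superadditive Games, International Journal of Game Theory 28, 229--240 (1999).

\bibitem{Sp90} Y.\ Sprumont, Population Monotonic Allocation Schemes for
Cooperative Games with Transferable Utility, Games and Economic Behavior 2,
378--394 (1990).

\end{thebibliography}
\end{document}
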